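# Robust Abstractions without Continuity: Approximate Completeness for Bounded Systems, with Optimal Size in the O-minimal Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Liu places a finite transition system between two differently perturbed copies of a locally Lipschitz discrete-time control system with compact state and input sets. We remove the regularity assumption. Every set-valued system with a bounded state set in $\mathbb R^n$ and finitely many atomic propositions has, for each $\gamma>0$, a finite label-preserving abstraction that is sound for the system and complete for its $\gamma$-perturbation. Either the controller reads the exact state, or, for bounded input sets, it reads only the abstract state and the perturbation includes an actuator error of size $\gamma$. These two provisions cannot both be dropped.

Our main result concerns size. If the system is definable in an o-minimal structure, for instance semialgebraic with arbitrary discontinuities, then $O(\gamma^{-d})$ abstract states suffice, where $d$ is the dimension of the state set. The exponent is optimal for abstractions of this kind. Without definability, even a continuous system can need $2^{\Omega(\gamma^{-n})}$ states. For semialgebraic systems with rational coefficients the abstraction is computable, so linear temporal logic synthesis is robustly decidable. The proof rests on a Lipschitz parametrization of definable families of sets in the Hausdorff distance.

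**Keywords:** discontinuous systems; control synthesis; abstraction; robustness; linear temporal logic; o-minimal structures; decidability

## 1. Introduction

A finite abstraction reduces a control problem with a temporal specification to a game on a graph. Winning the game should give a controller, and losing it should say something about the plant. Both implications are available for controllable linear systems [21] and, approximately, for incrementally stable systems [18]. The general nonlinear constructions of [19, 23] provide the first.

Liu [12] obtained the second through robustness. He considers $x(t+1)\in f(x(t),u(t))+\delta\mathbb B$ with $f$ locally Lipschitz and with compact state and input sets. Given disturbance levels $\delta_1<\delta_2$ and label margins $\varepsilon_1<\varepsilon_2$, he constructs a finite system that abstracts the less perturbed plant and is abstracted by the more perturbed one. The result has been carried over to sampled-data Lipschitz systems [13] and to stochastic systems [15]. Complete pairs of abstractions have also been built for monotone systems with lower-closed specifications [20].

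The construction in [12] needs nearby states to respond similarly to the same input. Dry friction, impacts and guarded switching violate this. For discontinuous dynamics there are results on robust reachability [1, 2, 7] and on o-minimal reachability games with strong resets [8]. We know of no analogue of Liu's theorem for such dynamics. Cutting the state space along the discontinuities does not suffice, because they may move with the input.

We instead group states according to the collection of outcomes that their inputs can produce. This gives the following results.

1. A sound and approximately complete finite abstraction exists for every system with a bounded state set and finitely many propositions. It needs no label margin. The controller uses the exact state, unless inputs are bounded and a small actuator error is added to the perturbation.
2. For o-minimal definable systems, $O(\gamma^{-d})$ states suffice. This is the order that a uniform grid achieves for Lipschitz systems. For semialgebraic systems with fixed state and input dimensions, the constant is polynomial in the number and degrees of the defining polynomials and does not depend on their coefficients.
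3. The exponent is optimal for such abstractions, and continuity cannot replace definability in the bound.

Liu's theorem follows with his own abstraction relation, assuming only that $f$ is uniformly equicontinuous in the input (Corollary 1).

The first result is a compactness argument. The second is the main contribution. For single-valued semialgebraic dynamics, recording which grid cubes each state can reach and counting sign conditions [4] gives only the exponent $nd$. We reach $d$ by showing that a definable family of subsets of a cube becomes Lipschitz in the Hausdorff distance after a change of parameters (Lemma 2). Hausdorff metrics on definable families, and dimensions of definable metric spaces, are studied in [14, 22], but we have not found this statement in the literature.

Section 2 recalls the system relations. Section 3 proves the upper and lower bounds. Section 4 treats a planar system for which no uniform grid works, and Section 5 concludes.

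**Notation:** We write $|\cdot|$ for the maximum norm, $\mathbb B$ for its closed unit ball and $\mathbf 1=(1,\dots,1)$. Relations are treated as set-valued maps. The Hausdorff distance between nonempty subsets of a bounded pseudometric space is $d_H$. Grid cubes are half-open, and "null" refers to Lebesgue measure.

## 2. Transition systems and abstractions

### 2.1 Transition systems

A *transition system* $\mathcal T=(Q,A,\mathrm{Post},\Pi,L)$ has states $Q$, actions $A$, successor sets $\mathrm{Post}(q,a)\subseteq Q$, propositions $\Pi$ and a labelling $L:Q\to2^\Pi$. An action is *admissible* at $q$ if its successor set is nonempty. Every state is assumed to have one. The system is *finite* if $Q$ and $A$ are.

A strategy assigns admissible actions to state histories. A formula of linear temporal logic (LTL) is *realizable from $q$* if some strategy makes the labels of all resulting paths from $q$ satisfy it. As in [12], negated propositions are treated as new propositions, so that enlarging labels preserves satisfaction.

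### 2.2 Abstraction relations

**Definition 1.** Let $\alpha\subseteq Q_1\times Q_2$ satisfy $\alpha(q_1)\neq\emptyset$ for all $q_1$, and $L_2(q_2)\subseteq L_1(q_1)$ for all $(q_1,q_2)\in\alpha$. Write $\mathcal T_1\sqsubseteq_\alpha\mathcal T_2$ if, for each $(q_1,q_2)\in\alpha$ and each $a_2$ admissible at $q_2$, some $a_1$ admissible at $q_1$ satisfies
$$\alpha(\mathrm{Post}_1(q_1,a_1))\subseteq \mathrm{Post}_2(q_2,a_2).$$
Write $\mathcal T_1\preceq_\alpha\mathcal T_2$ if $a_1$ can be chosen as a function of $(q_2,a_2)$ alone.

The relation $\preceq$ is that of [12]. The relation $\sqsubseteq$ is the memoryless concretization relation of [9], which coincides with alternating simulation when $\alpha$ is single-valued.

### 2.3 Soundness

The following fact is standard [9, 12].

**Proposition 1.** *If $\mathcal T_1\sqsubseteq_\alpha\mathcal T_2$ and $(x_0,q_0)\in\alpha$, then every LTL formula realizable from $q_0$ is realizable from $x_0$.*

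*Proof.* At time $t$, let $a_t$ be the action that the winning strategy assigns to $q_0\cdots q_t$, and play the matching action at $x_t$. After observing $x_{t+1}$, select $q_{t+1}\in\alpha(x_{t+1})$. Then $q_{t+1}\in\mathrm{Post}_2(q_t,a_t)$, so $q_0q_1\cdots$ follows the winning strategy. Finally, $L_2(q_t)\subseteq L_1(x_t)$ for all $t$. ∎

## 3. Robust decidability without continuity

### 3.1 Perturbed control systems as transition systems

Consider
$$x(t+1)\in F(x(t),u(t)),\qquad x(t)\in X,\quad u(t)\in U.$$
Here $X\subseteq\mathbb R^n$ is nonempty and bounded, $U$ is any nonempty set, and each $F(x,u)\subseteq\mathbb R^n$ is nonempty. The sets $F(x,u)$ include the disturbances that the controller must tolerate.

We rescale so that $X\subseteq[0,1]^n$. Leaving $X$ is represented by the point $\bot=3\cdot\mathbf 1$, and $\bar X=X\cup\{\bot\}$. Put $G(\bot,u)=\{\bot\}$. For $x\in X$, put
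$$G(x,u)=\begin{cases}F(x,u)&\text{if }F(x,u)\subseteq X,\\ (F(x,u)\cap X)\cup\{\bot\}&\text{otherwise.}\end{cases}$$
With a finite set $\Pi$ and any labelling $L$, this defines $\mathcal S=(\bar X,U,G,\Pi,L)$.

**Definition 2.** For $0<\gamma\le1$, the system $\mathcal S^\gamma$ is $\mathcal S$ with successor sets
$$G^\gamma(x,u)=(G(x,u)+\gamma\mathbb B)\cap\bar X.$$
If $U$ is a bounded subset of $\mathbb R^m$, rescaled to lie in $[0,1]^m$, the system $\widetilde{\mathcal S}^\gamma$ has successor sets
$$\widetilde G^\gamma(x,u)=\bigcup_{v\in U,\ |v-u|\le\gamma}G^\gamma(x,v).$$

Both systems keep the labelling $L$. The added state error never causes an exit from $X$, so the definition remains meaningful when $X$ has empty interior.

### 3.2 Definable systems

Fix an o-minimal expansion of the real field [10]. The semialgebraic sets are the basic example. One may also add the exponential and restricted analytic functions.

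Call $\mathcal S$ *definable* if $U\subseteq\mathbb R^m$ and the sets $X$, $U$, the graph of $F$ and each $\{x:\pi\in L(x)\}$ are definable. Semialgebraic data have *complexity at most $\beta$* if they are described by the signs of at most $\beta$ polynomials of degree at most $\beta$.

We use five known facts. The first three are in [10, Chapters 3, 4, 6, 7].

- **(F1)** For a definable subset of $\mathbb R^d$, being null, having empty interior and having dimension less than $d$ are equivalent, and these properties pass to the closure. Definable maps do not raise dimension. A definable map on an open set is $C^1$ near almost every point.
- **(F2)** A definable family of nonempty sets has a definable choice function.
- **(F3)** For a definable family of real functions on an interval there is $N_0$ with the following property. After finitely many points are removed, each member is $C^1$ and monotone on each of at most $N_0$ intervals.
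- **(F4)** *Yomdin–Gromov parametrization.* A nonempty definable $Y\subseteq[0,3]^\ell$ with $\dim Y\le d$ is covered by finitely many definable $C^1$ maps $\psi:(0,1)^d\to Y$ with $|D\psi(s)v|\le|v|$. In a definable family their number is bounded and they depend definably on the parameter [6, 16]. For semialgebraic $Y$ and fixed $\ell$, their number and complexity are polynomial in the complexity of $Y$ [5, Theorem 1]. Our normalization follows from the usual one by rescaling and subdividing.
- **(F5)** In a fixed number of variables, quantifier elimination and semialgebraic choice increase complexity polynomially, and the number of realizable sign conditions is polynomial in the complexity. Quantifier elimination is effective over $\mathbb Q$ [4].

### 3.3 Approximate completeness

**Theorem 1.** *Let $\mathcal S$ be as in Section 3.1 and let $0<\gamma\le1$.*

*(a) There are a finite system $\mathcal T$ and a map $\alpha$ from $\bar X$ onto its states such that*
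$$\mathcal S\sqsubseteq_\alpha\mathcal T\preceq_{\alpha^{-1}}\mathcal S^\gamma .$$

*(b) If $U\subseteq[0,1]^m$, there are a finite system $\mathcal T$ and such a map $\alpha$ with*
$$\mathcal S\preceq_\alpha\mathcal T\preceq_{\alpha^{-1}}\widetilde{\mathcal S}^\gamma .$$

*In both cases the fibres of $\alpha$ have diameter at most $\gamma$.*

*(c) If $\mathcal S$ is definable and $\dim X\le d$, then in both cases $\mathcal T$ can be chosen with at most $C\gamma^{-d}$ states and at most $C\gamma^{-m}$ admissible actions per state, where $C$ does not depend on $\gamma$. One constant serves a whole definable family of such systems. For semialgebraic systems with $n,m$ fixed, $C$ is polynomial in the complexity.*

*(d) If $\mathcal S$ is semialgebraic with rational coefficients, then after a precomputation independent of $\gamma$, a system $\mathcal T$ with $O(\gamma^{-d})$ states can be computed in $O\big(\gamma^{-2d-m}\log^{c}(2/\gamma)\big)$ bit operations. The constants here depend on $\mathcal S$.*

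The proof needs two lemmas. The first turns a suitable partition into an abstraction. For $x\in X$ define
$$\mathcal G_x=\{G(x,u):u\in U\},\qquad \Gamma_x=\{(u,z):u\in U,\ z\in G(x,u)\}.$$
The elements of $\mathcal G_x$ are sets, which we compare by $d_H$. Let $\rho(x,y)$ be the resulting Hausdorff distance between $\mathcal G_x$ and $\mathcal G_y$. When $U\subseteq[0,1]^m$, let $\sigma(x,y)=d_H(\Gamma_x,\Gamma_y)$.

**Lemma 1.** *Let $0<\eta\le\gamma/4$. Partition $X$ into finitely many nonempty cells such that $L(x)=L(y)$ and $|x-y|<\eta$ whenever $x,y$ share a cell.*

*(a) Suppose $\rho<\eta$ within cells. Suppose each cell $q$ has a point $x_q$ and a finite set $A_q\subseteq U$ such that every $G(x_q,u)$ is at distance less than $\eta$ from some $G(x_q,a)$ with $a\in A_q$. Then Theorem 1(a) holds with states the cells and $\{\bot\}$, and with actions $A_q$ at $q$.*

*(b) Suppose $\sigma<\eta$ within cells. Let $A\subseteq U$ be finite, with every input at distance less than $\eta$ from $A$. Then Theorem 1(b) holds with the same states and with actions $A$.*

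*Proof.* Let $\alpha$ send each point to its cell, and let cells inherit their labels. The state $\{\bot\}$ gets a self-loop, for which all conditions are immediate. For $Y\subseteq\bar X$ we have
$$\alpha^{-1}(\alpha(Y))\subseteq(Y+\eta\mathbb B)\cap\bar X.\tag{1}$$
Since $\alpha$ is single-valued, $\sqsubseteq_{\alpha^{-1}}$ and $\preceq_{\alpha^{-1}}$ coincide.

(a) For $a\in A_q$, set
$$\mathrm{Post}_{\mathcal T}(q,a)=\alpha\big((G(x_q,a)+\eta\mathbb B)\cap\bar X\big).\tag{2}$$
If $y\in q$, then $\rho(x_q,y)<\eta$ gives an input $v$ with $G(y,v)\subseteq G(x_q,a)+\eta\mathbb B$. Hence $\mathcal S\sqsubseteq_\alpha\mathcal T$.

Conversely, let $x\in q$ and $u\in U$. Choose $v$ with $d_H(G(x,u),G(x_q,v))<\eta$, and then $a\in A_q$ with $d_H(G(x_q,v),G(x_q,a))<\eta$. By (1),
$$\alpha^{-1}(\mathrm{Post}_{\mathcal T}(q,a))\subseteq G(x_q,a)+2\eta\mathbb B\subseteq G(x,u)+4\eta\mathbb B.$$
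The left side lies in $\bar X$, hence in $G^\gamma(x,u)$.

(b) For $a\in A$, set
$$\mathrm{Post}_{\mathcal T}(q,a)=\alpha\Big(\bigcup_{y\in q}G(y,a)\Big).\tag{3}$$
Playing $a$ itself shows that $\mathcal S\preceq_\alpha\mathcal T$.

Conversely, given $x\in q$ and $u\in U$, choose $a\in A$ with $|a-u|<\eta$. A point $z\in\alpha^{-1}(\mathrm{Post}_{\mathcal T}(q,a))$ is within $\eta$ of some $z'\in G(y,a)$ with $y\in q$. Since $\sigma(x,y)<\eta$, the pair $(a,z')$ is within $\eta$ of some $(v,z'')\in\Gamma_x$. Thus $|v-u|\le2\eta$ and $|z-z''|\le2\eta$, so $z\in\widetilde G^\gamma(x,u)$. ∎

The second lemma supplies coordinates in which a grid gives such a partition.

**Lemma 2.** *Let $(A_t)_{t\in P}$ be a definable family of nonempty subsets of $[0,3]^k$, where $P\subseteq\mathbb R^p$ and $\dim P\le d$. There are integers $N,K\ge1$ and a definable map*
$$\theta:P\to(0,1)^d\times\{1/N,2/N,\dots,1\}$$
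*such that*
$$d_H(A_t,A_{t'})\le K\,|\theta(t)-\theta(t')|\qquad(t,t'\in P).$$
*If the data depend definably on a parameter, then $N$ and $K$ can be taken constant and $\theta$ definable in that parameter. For semialgebraic data with $p,k,d$ fixed, $N$, $K$ and the complexity of $\theta$ are polynomial in the complexity of the data.*

The statement fails for general definable metrics, as $|t-t'|^{1/2}$ on $[0,1]$ shows. Nor does it follow by applying (F4) to the function $\operatorname{dist}(z,A_t)$, since that would change $t$ and $z$ together. We must change $t$ alone, in a way that works for all $z$.

Two ideas in the proof are borrowed. Following definable sections along which a derivative is large comes from proofs of (F4) [6, 16]. Choosing a basis of nearly maximal determinant is Auerbach's device, in the form used for barycentric spanners [3].

*Proof.* We show by induction on $d$ that $P$ is covered by finitely many definable maps $\phi_i:(0,1)^d\to P$ with
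$$d_H(A_{\phi_i(s)},A_{\phi_i(s')})\le4d\,|s-s'|.\tag{4}$$
This suffices. Using (F2), put $\theta(t)=(s,i/N)$ with $\phi_i(s)=t$, where $N$ is the number of maps. All Hausdorff distances are at most $3$, so $K=\max(4d,3N)$ works.

If $d=0$, then $P$ is finite and there is nothing to prove. Let $d\ge1$. After a semialgebraic bijection of $\mathbb R^p$ onto a bounded cube, (F4) covers $P$ by finitely many definable images of $I=(0,1)^d$. Composing with these maps, we may assume $P=I$.

Let $Z=(0,3)^k$ and $h(t,z)=\operatorname{dist}(z,A_t)$. Then $0\le h\le3$, the function $h(t,\cdot)$ is $1$-Lipschitz, and
$$d_H(A_t,A_{t'})=\sup_{z\in Z}|h(t,z)-h(t',z)|.\tag{5}$$
Let $\Omega\subseteq I\times Z$ be the set of points near which $h$ is $C^1$. It is open and definable, and its complement is null. Write $\Omega_t$ for its fibre over $t$, and $\xi(t,z)=\partial_th(t,z)$ for the partial differential on $\Omega$.

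Suppose $\zeta$ is a map into $Z$ that is differentiable at $t$ in direction $v$, with $\zeta(t)\in\Omega_t$. Put $g=h(\cdot,\zeta(\cdot))$. The chain rule and the Lipschitz bound in $z$ give
$$|\xi(t,\zeta(t))v|\le|Dg(t)v|+|D\zeta(t)v|.\tag{6}$$

*Step 1: almost every parameter is regular.* Let $I_0$ be the definable set of $t\in I$ such that

1. $h(\cdot,z)$ is continuous at $t$ for every $z\in Z$;
2. $Z\setminus\Omega_t$ has empty interior, and hence is null;
3. the set $\Xi_t=\{\xi(t,z):z\in\Omega_t\}$ is bounded.

We claim that $I\setminus I_0$ is null. By (F1), for almost every $t$ the functions $h(\cdot,z)$ with $z$ rational are all continuous at $t$. The Lipschitz bound in $z$ then gives condition 1. Condition 2 holds almost everywhere by Fubini's theorem.

Suppose condition 3 fails on a set that is not null. Then, for some coordinate vector $e_j$, the definable set of $t$ for which $\xi(t,\cdot)e_j$ is unbounded has interior. It therefore contains a segment $J$ parallel to $e_j$, of length $\lambda>0$. Choose $\zeta_M(t)\in\Omega_t$, definably in $(M,t)\in(0,\infty)\times J$, with
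$$|\xi(t,\zeta_M(t))e_j|\ge M.$$
The $k$ coordinates of $\zeta_M$ and the function $g_M=h(\cdot,\zeta_M(\cdot))$ take values in $[0,3]$. By (F3), the absolute value of the derivative of each has integral at most $3N_0$ over $J$, with $N_0$ independent of $M$. Integrating (6) gives $M\lambda\le3(k+1)N_0$ for every $M$, a contradiction.

*Step 2: $d$ test points control all the others.* Fix $t\in I_0$. The set $\Xi_t$ is nonempty and bounded. If its span has dimension $r\ge1$, choose $r$ of its elements whose determinant in that span is, in absolute value, at least half the supremum of such determinants. By Cramer's rule, every element of $\Xi_t$ is a combination of them with coefficients in $[-2,2]$. If $r=0$, any element has this property.

Repeating elements if necessary and using (F2), we obtain definable maps $\zeta_1,\dots,\zeta_d$ on $I_0$ with $\zeta_j(t)\in\Omega_t$ and
$$|\xi(t,z)v|\le2\sum_{j=1}^d|\xi(t,\zeta_j(t))v|\qquad(z\in\Omega_t,\ v\in\mathbb R^d).$$
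Put $g_j(t)=h(t,\zeta_j(t))$ and
$$H(t)=\big(t,\zeta_1(t),\dots,\zeta_d(t),g_1(t),\dots,g_d(t)\big)\in[0,3]^{d(k+2)}.$$
Let $V$ be the set of points having a neighbourhood contained in $I_0$ on which $H$ is $C^1$. By (F1), $\dim(I\setminus V)<d$. By (6),
$$|\xi(t,z)v|\le4d\,|DH(t)v|\qquad(t\in V,\ z\in\Omega_t,\ v\in\mathbb R^d).\tag{7}$$

*Step 3: parametrizing $V$.* Apply (F4) to $H(V)$. Each resulting map has the form $\psi=H\circ\phi$, where $\phi:(0,1)^d\to V$ consists of the first $d$ coordinates of $\psi$. These maps $\phi$ are $C^1$ and cover $V$.

Fix one of them and two points $s,s'$. The curve $c(\tau)=\phi(s+\tau(s'-s))$, $0\le\tau\le1$, satisfies
$$|DH(c(\tau))\,\dot c(\tau)|\le|s-s'|.$$
By condition 2 and Fubini's theorem, for almost every $z$ the set $\{\tau:(c(\tau),z)\notin\Omega\}$ is null. Being definable, it is then finite.

For such $z$, the function $\tau\mapsto h(c(\tau),z)$ is continuous by condition 1. By (7), its derivative is bounded by $4d|s-s'|$ outside that finite set. Hence
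$$|h(\phi(s),z)-h(\phi(s'),z)|\le4d\,|s-s'|.$$
This extends to all $z$ by continuity, and (5) gives (4). The remaining set $I\setminus V$ is covered by the induction hypothesis, with a dummy variable added to each map.

*Step 4: uniformity.* The sets $\Omega$, $I_0$, $V$ and the requirement on $(\zeta_1,\dots,\zeta_d)$ are given by first-order formulas in the preceding data. The shapes of these formulas depend only on $p,k,d$. The only other operations are (F2) and (F4), and the recursion has depth at most $d$.

All these operations can be performed with a parameter, with a bounded number of maps at each stage. In the semialgebraic case, (F4) and (F5) bound the growth in number and complexity at each stage by a polynomial. This proves the last two assertions. ∎

*Proof of Theorem 1.* Let $\eta=1/\lceil4/\gamma\rceil$.

*Parts (a) and (b).* Suppose a pseudometric space is split into $M$ pieces of diameter at most $\eta/2$. Two nonempty subsets that meet the same pieces are at Hausdorff distance at most $\eta/2$. So the nonempty subsets split into at most $2^M$ classes of diameter at most $\eta/2$.

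For (a), apply this observation twice, starting from $[0,3]^n$ with $M=O(\gamma^{-n})$. The families $\mathcal G_x$ fall into at most $2^{2^M}$ classes. Refine the induced partition of $X$ by the labels and by a grid of mesh $\eta$. Choose any $x_q\in q$, and let $A_q$ contain one input for each class of sets represented in $\mathcal G_{x_q}$. Lemma 1(a) applies.

For (b), apply the observation once to the sets $\Gamma_x\subseteq[0,3]^{m+n}$ and refine in the same way. Let $A$ contain one input from each grid cube of side $\eta$ that meets $U$. Lemma 1(b) applies.

*Part (c).* We construct a definable map
$$\kappa:X\to(0,1)^d\times\{1/N',\dots,1\}$$
and an integer $K^*$ such that $K^*|\kappa(x)-\kappa(y)|$ bounds both $|x-y|$ and the relevant distance, $\sigma(x,y)$ or $\rho(x,y)$. Note that
$$d_H(\{x\}\times Y,\{y\}\times Y')=\max\{|x-y|,d_H(Y,Y')\}.$$
In case (b), it is therefore enough to apply Lemma 2 to the family $(\{x\}\times\Gamma_x)_{x\in X}$.

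In case (a), first apply Lemma 2 to $(G(x,u))_{(x,u)\in X\times U}$, obtaining $\theta$ and $K$. Put
$$\Theta_x=\theta(\{x\}\times U)\subseteq[0,1]^{d+m+1}.$$
The inequality of Lemma 2 gives $\rho(x,y)\le K\,d_H(\Theta_x,\Theta_y)$. Now apply Lemma 2 again, to $(\{x\}\times\Theta_x)_{x\in X}$, obtaining $\kappa$ and $K'$. Take $K^*=KK'$.

In both cases, the cells are the nonempty intersections of a label class with the $\kappa$-preimage of a grid cube of side $\eta/K^*$. They satisfy the conditions on cells in Lemma 1. If there are $\ell$ label classes, the number of cells is at most
$$\ell N'(K^*/\eta+1)^d.$$

In case (b), the set $A$ chosen above has $O(\eta^{-m})$ elements. In case (a), for each grid cube of side $\eta/K$ that meets $\Theta_{x_q}$, put into $A_q$ one input $a$ with $\theta(x_q,a)$ in that cube. This set has the property required in Lemma 1(a). Since $\dim\Theta_x\le m$, (F4) covers $\Theta_x$ by a number of $1$-Lipschitz images of $(0,1)^m$ that is bounded independently of $x$. Hence $|A_q|=O((K/\eta)^m)$.

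By Lemma 2 and (F4), all constants are uniform in definable families and polynomial in the semialgebraic case. The same holds for $\ell$, by finiteness of $\Pi$ and (F5).

*Part (d).* Fix $N$, $K$ and the shape of a formula for $\theta$. The conclusion of Lemma 2 is then a first-order statement about the coefficients of that formula. By Tarski's transfer principle, it has a solution with real algebraic coefficients. Enumerating formulas and testing them therefore finds suitable maps $\theta$ and $\kappa$, independently of $\gamma$.

Index cells and actions by their labels and grid cubes. By (F2), the representatives $x_q$ and the chosen inputs are semialgebraic functions of $\eta$ and the indices. Nonemptiness of a cell, presence of an action, and membership in (2) or (3) are then expressed by fixed formulas in $\eta$ and the indices. Eliminate their quantifiers once.

Each test now evaluates fixed polynomials at rationals with $O(\log(2/\gamma))$ bits. There are $O(\gamma^{-d})$ candidate cells. Each has $O(\gamma^{-d-m})$ candidate actions and $O(\gamma^{-d-m})$ candidate transitions. The bound follows. ∎

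**Algorithm 1** (case (a), semialgebraic data over $\mathbb Q$).

1. Find $\theta$ for the sets $G(x,u)$, and then $\kappa$ for the sets $\{x\}\times\Theta_x$.
2. Given $\gamma$, list the nonempty cells of the grid in the coordinates $\kappa$, refined by the labels.
3. In each cell $q$, select $x_q$ and one input for each grid cube met by $\Theta_{x_q}$.
4. Return the transitions (2).

**Remark 1.** Given a finite definable partition of $X$, append its indicator functions to the state vector. This does not change $\dim X$. For $\gamma<1$, the added state error then cannot move a successor out of its part. Thus the $O(\gamma^{-d})$ bound holds even for state errors that respect prescribed modes, guards and labels.

We now recover [12, Theorem 2] under weaker hypotheses. The *$\varepsilon$-strengthening* of $L:\mathbb R^n\to2^\Pi$ is $L_\varepsilon(x)=\bigcap_{|y-x|\le\varepsilon}L(y)$.

**Corollary 1.** *Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be bounded, and suppose*
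$$|f(x,u)-f(x,v)|\le\omega(|u-v|)\qquad(x\in X,\ u,v\in U),$$
*where $\omega$ is nondecreasing and tends to $0$ at $0$. Let $\mathcal S_i$ have dynamics $f+\delta_i\mathbb B$ and labelling $L_{\varepsilon_i}$ on $X$, with the same label at $\bot$, where $0\le\delta_1<\delta_2$. Assume either $0\le\varepsilon_1<\varepsilon_2$, with $\Pi$ arbitrary, or $\varepsilon_1=\varepsilon_2\ge0$, with $\Pi$ finite. Then some finite $\mathcal T$ satisfies*
$$\mathcal S_1\preceq_\alpha\mathcal T\preceq_{\alpha^{-1}}\mathcal S_2.$$
*If $X,U,f$ are definable, $\omega$ is linear and $\varepsilon_1<\varepsilon_2$ are fixed, then $O((\delta_2-\delta_1)^{-n})$ states suffice as $\delta_2\downarrow\delta_1$.*

*Proof.* Rescale, and take $\gamma\le1$ with $\gamma+\omega(\gamma)\le\delta_2-\delta_1$. A successor in $X$ of $(x,u)$ in $\widetilde{\mathcal S}_1^\gamma$ lies in $f(x,u)+\delta_2\mathbb B$. If $\bot$ is a successor, then $f(x,v)+\delta_1\mathbb B\not\subseteq X$ for some $v$ with $|v-u|\le\gamma$, and so $f(x,u)+\delta_2\mathbb B\not\subseteq X$. Thus every transition of $\widetilde{\mathcal S}_1^\gamma$ is a transition of $\mathcal S_2$.

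If $\varepsilon_1=\varepsilon_2$, apply Theorem 1(b). Otherwise, also require $\gamma\le\varepsilon_2-\varepsilon_1$ and apply it with no propositions. Then label each cell by $L_{\mathcal T}(q)=\bigcap_{y\in q}L_{\varepsilon_1}(y)$, and let $\{\bot\}$ keep its label. The diameter bound gives
$$L_{\varepsilon_2}(x)\subseteq L_{\mathcal T}(q)\subseteq L_{\varepsilon_1}(x)\qquad(x\in q).$$
The size bound follows from Theorem 1(c). ∎

**Corollary 2.** *Let $\mathcal S$ and an initial set $X_0\subseteq X$ be semialgebraic with rational coefficients. Given these data, an LTL formula $\varphi$ and a rational $\gamma\in(0,1]$, an algorithm does one of the following:*

- *it returns a finite-memory semialgebraic controller that enforces $\varphi$ on $\mathcal S$ from every point of $X_0$;*
- *it correctly reports that $\varphi$ is not realizable in $\mathcal S^\gamma$ from some point of $X_0$.*

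*If $U\subseteq[0,1]^m$ and $\mathcal S^\gamma$ is replaced by $\widetilde{\mathcal S}^\gamma$, the controller needs to read only the abstract state.*

*Proof.* Compute $\mathcal T$ and solve the finite LTL game [17]. If all cells meeting $X_0$ are winning, refine a finite-memory winning strategy as in Proposition 1, selecting inputs by semialgebraic choice. Otherwise, apply Proposition 1 to $\alpha^{-1}$ at a point of $X_0$ in a losing cell. ∎

### 3.4 Lower bounds

Call $\mathcal T$ a *$\gamma$-abstraction* of $\mathcal S$ if
$$\mathcal S\sqsubseteq_\alpha\mathcal T\sqsubseteq_{\alpha^{-1}}\mathcal S^\gamma$$
for some relation $\alpha$, possibly multivalued. The use of one relation and its inverse is also the form constructed in the proof in [12].

Composing the two conditions of Definition 1 gives the following. Whenever $x,y\in X$ are related to a common abstract state and $u\in U$, there is $v\in U$ with
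$$G(y,v)\subseteq\alpha^{-1}\big(\alpha(G(y,v))\big)\subseteq G(x,u)+\gamma\mathbb B.\tag{8}$$
If $\mathcal S\preceq_\alpha\mathcal T$, one input $v$ works for all $y$ related to that state.

**Proposition 2.** *Let $0<\gamma<1/2$.*

*(i) Let $F=f+\delta\mathbb B$ with $\delta\ge0$. If $f(X\times U)$ contains a closed cube $W$ of side $r$ with $W+\delta\mathbb B\subseteq X$, then every $\gamma$-abstraction has at least $(r/(3\gamma))^n$ states.*

*(ii) There is a continuous single-valued system with $X=[0,1]^n$ and compact $U\subseteq\mathbb R$ whose $\gamma$-abstractions need $2^{\Omega(\gamma^{-n})}$ states.*

*(iii) There is a set-valued system on $[0,1]^n$ whose $\gamma$-abstractions need $2^{2^{\Omega(\gamma^{-n})}}$ states.*

*(iv) There is a semialgebraic system with $X=U=[0,1]$ that has no finite $\gamma$-abstraction with $\mathcal S\preceq_\alpha\mathcal T$.*

*The systems in (ii)–(iv) do not depend on $\gamma$.*

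*Proof.* (i) For $p\in W$, choose $(x,u)$ with $f(x,u)=p$, and apply (8) with $y=x$. The right side excludes $\bot$. Hence $G(x,v)=p'+\delta\mathbb B$ for some $p'$ with $|p'-p|\le\gamma$. Choose an abstract state $q(p)\in\alpha(p'+\delta\mathbf 1)$.

If $q(\tilde p)=q(p)$, then (8) gives $\tilde p'+\delta\mathbf 1\in p+(\delta+\gamma)\mathbb B$. Therefore $\tilde p\le p+2\gamma\mathbf 1$ coordinatewise. By symmetry, $|p-\tilde p|\le2\gamma$. The points of a lattice of spacing $3\gamma$ in $W$ thus receive distinct states.

(ii) Let $D=\{0,1\}^n$ and $U=D^{\mathbb N}$. Let $E$ be the set of maps from nonempty finite words over $D$ to $D$, with the product topology. Both $U$ and $E$ are Cantor spaces, so we may embed $U$ in $\mathbb R$ and $E$ in $X$. The formula
$$f(e,u)=\sum_{j\ge1}2^{-j}e(u_1\cdots u_j)$$
defines a continuous map $E\times U\to X$. Extend it to $X\times U$ by Tietze's theorem.

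Let $\Lambda_k=2^{-k}\mathbb Z^n\cap[0,1)^n$. Every nonempty $A\subseteq\Lambda_k$ equals $f(e_A,U)$ for some $e_A$. Indeed, define the output digits recursively. Copy $u_j$ whenever this keeps the output a prefix of the terminating binary expansion of a point of $A$. Otherwise, write any digit that does.

Take the largest $k$ with $2^{-k}>\gamma$. If $e_A$ and $e_{A'}$ share an abstract state, then (8) puts each point of either set within $\gamma$ of the other set, so $A=A'$. At least $2^M-1$ states are needed, where $M=2^{kn}\ge(2\gamma)^{-n}$.

(iii) Let $U=\mathbb N$. For each nonempty finite family $\mathcal A$ of nonempty finite subsets of $\bigcup_k\Lambda_k$, reserve a distinct point $x_{\mathcal A}\in X$. Let $F(x_{\mathcal A},u)$ run through $\mathcal A$ as $u$ varies, and define $F$ arbitrarily elsewhere.

With $k$ and $M$ as in (ii), consider families of subsets of $\Lambda_k$ of size $M/2$. If $x_{\mathcal A}$ and $x_{\mathcal A'}$ share a state, then by (8) each $A\in\mathcal A$ contains some $A'\in\mathcal A'$, and hence equals it. By symmetry, $\mathcal A=\mathcal A'$. There are at least $2^{2^{M/2}}-1$ such families.

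(iv) Let $f(x,u)=0$ if $u=x$, and $f(x,u)=1$ otherwise. Apply (8) with $u=x$. The common input $v$ must equal every $y\in X$ related to the given abstract state. So each abstract state is related to at most one point of $X$. ∎

By (i), the minimal size is $\Theta(\gamma^{-n})$ for every definable system satisfying its hypothesis. When $U$ is a single point, $\widetilde{\mathcal S}^\gamma=\mathcal S^\gamma$, so the exponent cannot be lowered in case (b) either. Part (iii) matches the doubly exponential bound in the proof of Theorem 1(a). Part (iv) shows that one cannot have both the relation $\preceq$ of Theorem 1(b) and the perturbation of Theorem 1(a).

## 4. An example

Let $X=(0,1)^2$ and $U=(0,1)$, with constant labelling, and let $\gamma<1/4$. Write $r(x)=x_1+x_2$ and $b(x)=x_1/r(x)$. Consider
$$f(x,u)=\begin{cases}\big(u,\ r(x)/8\big)&\text{if }u<b(x),\\ \big(u,\ r(x)/8+1/2\big)&\text{if }u\ge b(x).\end{cases}$$
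The switch compares the input with the direction of the state, as in a friction cone with a controlled opening.

If $b(x)\ne b(y)$, an input between these two values gives $|f(x,u)-f(y,u)|>1/4$. So no finite partition makes the states in each cell respond similarly to every input.

No uniform grid gives a $\gamma$-abstraction, whatever its mesh. Suppose $x$ and $y$ share an abstract state, and apply (8) with $u=b(x)$. The second coordinate forces $v\ge b(y)$, and the first forces $v\le b(x)+\gamma$. By symmetry, $|b(x)-b(y)|\le\gamma$. But the grid cell at the origin contains a square $(0,\epsilon)^2$, on which $b$ takes every value in $(0,1)$.

The coordinates $(r,b)$ play the role of $\kappa$. Comparing the two branches separately gives
$$\rho(x,y)=\sigma(x,y)\le\max\{|b(x)-b(y)|,\ |r(x)-r(y)|/8\}.$$
Since $x=(rb,\,r(1-b))$, we also have $|x-y|\le|r(x)-r(y)|+2|b(x)-b(y)|$. A grid of mesh $\gamma/12$ in these coordinates therefore satisfies both parts of Lemma 1 with $\eta=\gamma/4$. It has at most $\lceil24/\gamma\rceil\lceil12/\gamma\rceil$ cells.

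The image of $f$ contains the square $[\tfrac12,\tfrac9{16}]\times[\tfrac9{16},\tfrac58]$. By Proposition 2(i), every $\gamma$-abstraction has at least $(48\gamma)^{-2}$ states.

## 5. Conclusions and discussions

On a bounded state set with finitely many propositions, approximate completeness requires no continuity, provided that the controller reads the state or, for bounded inputs, a small actuator error is allowed. Regularity affects the size of the abstraction. Definable systems admit the optimal order $\gamma^{-d}$ however they switch, while some continuous systems need exponentially many states.

Corollary 2 extends the link between robustness and decidability [2, 12] to LTL synthesis for bounded semialgebraic systems with rational coefficients. The gap $\gamma$ cannot be removed, because planar piecewise affine maps already simulate Turing machines [11].

Two limitations remain. We give no running-time bound for the precomputation in Theorem 1(d). Also, the lower bounds concern abstractions certified by a relation and its inverse, so a model built for a single specification may be smaller.
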